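# The Convergence Exponent of Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) keeps $N$ points and draws each proposal from a distribution fitted to their mean and covariance. Its known convergence rate assumes that every fitted proposal dominates a fixed multiple of the target, which no location-scale family does. In this paper, we determine how fast the sampler converges without this assumption. For $N>4d$ in dimension $d$, it has a spectral gap on every log-concave or Student-t target, even with a Gaussian proposal and a Cauchy target. However, more points can make it exponentially slower. For the Gaussian proposal and every log-concave target, we find the exact exponential growth rate of the relaxation time in $N$. The rate is positive precisely when some one-dimensional marginal has tail variance larger than its variance. It equals $1/2$ whenever the target is not sub-Gaussian. With a Student-t proposal, the relaxation time is polynomial in $N$, even if the target has heavier tails than the proposal.

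## 1 Introduction

Markov chain Monte Carlo (MCMC) methods with global proposals are efficient when the proposal $q$ resembles the target $\pi$. They are also sensitive to tails: Independent Metropolis-Hastings is geometrically ergodic only if $q\ge a\pi$ for some $a>0$ [1].

Sample Adaptive MCMC [2] builds its global proposal automatically. It runs a chain on $N$ points and proposes from a distribution, usually Gaussian, with their mean and covariance. A larger $N$ gives a more accurate fit, so the only apparent reason to keep $N$ small is the cost of maintaining the points.

In this paper, we ask what happens when the fitted proposal does not cover the tails of the target. We find that the *error* in the fit is what keeps the sampler geometrically ergodic. Increasing $N$ suppresses this error, and we compute the resulting slowdown exactly on the exponential scale.

## 2 Related work

Zhu [2] presents SA-MCMC and credits a working paper of Chan and Lai for the algorithm and its uniform ergodicity proof. Zhu proves convergence without a rate for the diagonal version, and uniform ergodicity when $a\le q/\pi\le b$ over the whole proposal family. For a location-scale family the lower bound fails, since the proposal concentrates when the points collapse. Experiments on t-distributions in [2, Appendix 4] suggest that the lower bound is needed in practice. Neklyudov et al. [3] rederive the invariance of SA-MCMC using involutions. We know of no earlier convergence rate for the Gaussian sampler on any target.

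Deligiannidis et al. [4] give polynomial rates for independence samplers with unbounded weights. Jarner and Tweedie [5] show that random-walk-type chains need exponential target tails for geometric ergodicity. Kamatani [6] and Livingstone [7] avoid this obstruction by letting the proposal scale grow with the position. SA-MCMC turns out to do this implicitly.

For affine invariant ensemble samplers [8], the closest result is by Tan and Chen [9]. They prove geometric ergodicity of ensemble Langevin dynamics and certain discretizations, for potentials with bounded Hessian that are strongly convex outside a ball. They too must control collapse of the covariance. Our results concern a different sampler, allow nonsmooth and heavy-tailed targets, and identify the dependence on $N$. Clarté et al. [10] analyze ensemble-based proposals in the mean-field limit, assuming compact support and proposal densities bounded below.

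Our proofs use canonical paths [11], Samuelson's inequality [12], the positivity argument for two-block Gibbs samplers [13], and barycentric spanners [14]. The idea of first creating a rare configuration that unlocks a move is familiar from kinetically constrained spin models [15].

## 3 Convergence rate of Sample Adaptive MCMC

Let $\pi$ be a density on $\mathbb R^d$ and let $\Pi=\pi^{\otimes N}$. For a state $S=(x_1,\dots,x_N)$, let $\mu(S)$ be the mean and $\Sigma(S)$ the full covariance matrix with divisor $N$. Write $|v|_S^2=v^T\Sigma(S)^{-1}v$ and $\Delta(S)=\det\Sigma(S)^{1/2}$. The proposal density is
$$q(y|S)=g\big(|y-\mu(S)|_S^2\big)\big/\Delta(S),$$
where $g:[0,\infty)\to(0,\infty)$ is nonincreasing. The Gaussian proposal has $g(r)\propto e^{-r/2}$.

One iteration draws $x_{N+1}\sim q(\cdot|S)$. With $S_{-n}$ denoting the $N+1$ points without $x_n$, the chain moves to $S_{-n}$ with probability proportional to $\lambda_n=q(x_n|S_{-n})/\pi(x_n)$. Its kernel $P$ is reversible for $\Pi$ [2]. The algorithm and its estimators ignore the order of the points, so all functions $f$ of the state will be symmetric. Define
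$$\mathrm{gap}_N=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\Pi f},\qquad \mathcal E(f)=\langle f,(I-P)f\rangle_{\Pi}.$$
The relaxation time is $1/\mathrm{gap}_N$.

We first explain informally how the chain removes an outlier. There are two ways. First, the outlier inflates the covariance, so it is never more than $\sqrt{N-1}$ standard deviations from the mean [12]. A nearby replacement is therefore proposed with probability roughly $g(N)$, however far out it is. Second, the other points can spread out by chance until their fitted proposal covers the tail. This is a large deviation of the sample covariance. For sub-Gaussian targets, the second way determines the exponent.

**Theory** We consider the convex densities of Borell [16]:

*(A1) For some $\nu>0$, the function $\pi^{-1/(d+\nu)}:\mathbb R^d\to(0,\infty]$ is convex.*

Log-concave densities satisfy (A1) for every $\nu$. The Student-t density with $\nu$ degrees of freedom also satisfies it.

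Proposition 1 removes the competition between the $N+1$ weights. For a tuple $Z$ of $N-1$ points, let
$$c_Z(x,y)=\min\{\pi(x)q(y|Z,x),\ \pi(y)q(x|Z,y)\},$$
$$\mathcal D(f)=\int\pi^{\otimes(N-1)}(dZ)\iint c_Z(x,y)\,\big(f(Z,x)-f(Z,y)\big)^2\,dx\,dy .$$
Thus $\mathcal D/2$ is the Dirichlet form of a Metropolis-Hastings update of one random point.

**Proposition 1.** *For symmetric $f\in L^2(\Pi)$, we have $\langle f,Pf\rangle_\Pi\ge0$ and $\mathcal E(f)\ge\mathcal D(f)/4$.*

**Theorem 1.** *There is a constant $C=C(d,\nu,g)$ such that, for every target satisfying (A1) and every $N>4d$,*
$$\mathrm{gap}_N\ge N^{-C}g(N).$$

*Remark* 1. The bound involves no condition number and no comparison between the tails of $g$ and $\pi$. If the points are initialized independently from $q_0$, the total variation distance after $k$ iterations is at most $(\int q_0^2/\pi)^{N/2}(1-\mathrm{gap}_N)^k$. By [17], the chain on unordered states is also geometrically ergodic.

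We now identify the exponent. For an affine function $\ell:\mathbb R^d\to\mathbb R$, define
$$H_\ell(t)=-\log\pi(|\ell|>t),\qquad \tau(\ell)^2=\limsup_{t\to\infty}\frac{t^2}{2H_\ell(t)},\qquad \Lambda(\ell)=\log\mathbb E_\pi e^{\ell^2/2}.$$
We call $\tau(\ell)^2$ the *tail variance*. It satisfies $\tau(s\ell+m)=|s|\tau(\ell)$. The target is *sub-Gaussian* if $\tau(\ell)<\infty$ for all $\ell$. Set
$$J(\pi)=\begin{cases}\sup_\ell\big[\tfrac12\tau(\ell)^2-\Lambda(\ell)\big]&\text{if $\pi$ is sub-Gaussian,}\\[2pt] \tfrac12&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let the proposal be Gaussian. Suppose that $\pi$ is log-concave, or that $\pi$ satisfies (A1) and is not sub-Gaussian. Then*
$$\limsup_{N\to\infty}\frac1N\log\frac1{\mathrm{gap}_N}=J(\pi).$$
*The limit exists if, in addition,*

*(A2) for every $\ell$, the ratio $t^2/H_\ell(t)$ has a finite limit or is asymptotic to an increasing function.*

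*Remark* 2. We have $0\le J\le1/2$, since $\Lambda\ge0$ and $\Lambda(\ell)<\infty$ forces $\tau(\ell)\le1$. For a sub-Gaussian target,
$$J(\pi)>0\iff \tau(\ell)^2>\mathrm{Var}_\pi\ell\ \text{ for some }\ell .$$
Indeed, $\Lambda(\ell)\ge\frac12\mathrm{Var}_\pi\ell$ by Jensen's inequality, while $\Lambda(s\ell)=\frac{s^2}2\mathrm{Var}_\pi\ell+o(s^2)$ for centered $\ell$.

For Student-t targets, Theorem 1 is sharp up to polynomial factors at every $N$.

**Proposition 2.** *Let the proposal be Gaussian and the target be Student-t with $\nu$ degrees of freedom. For $N>4d$ and standard normal $\xi$,*
$$\mathrm{gap}_N\le\mathbb E\Big[\Big(\frac{1+\xi^2}{N}\Big)^{\nu/2}-1\Big]_+\le C_\nu e^{-N/2}.$$

The proofs are given in Appendices 1 to 5.

## 4 Examples

**One-dimensional targets** Let $\pi(x)\propto e^{-|x|^\beta}$ with $\beta\ge1$, and use the Gaussian proposal. The relaxation time is $e^{N/2+o(N)}$ for $\beta<2$ and $e^{o(N)}$ for $\beta\ge2$. Thus $\beta=1.99$ has the same exponent as a Cauchy target.

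**t-distributions** For a Cauchy target and the Gaussian proposal,
$$N^{-C}e^{-N/2}\le\mathrm{gap}_N\le N^{-1}e^{-(N-1)/2}.$$
The upper bound follows from Proposition 2 and $\sqrt u-1\le(u-1)/2$. It is below $10^{-12}$ at $N=50$. In contrast, a Student-t proposal with any fixed number of degrees of freedom gives $\mathrm{gap}_N\ge N^{-C}$ on every target satisfying (A1).

**Bayesian linear regression** With Gaussian noise of known variance, a design of full column rank and Laplace priors, a linear change of variables gives
$$\pi(x)\propto\exp\big(-|x|^2/2-u(x)\big),$$
where $u$ is convex, Lipschitz and not affine. Then (A2) holds and $\tau(\ell)=|\nabla\ell|$. For $X\sim\pi$ with mean $m$, integration by parts and convexity give
$$d-\operatorname{tr}\mathrm{Cov}X=\mathbb E[(X-m)\cdot\nabla u(X)]\ge\mathbb Eu(X)-u(m)>0 .$$
Some coordinate therefore has variance below its tail variance, so $J(\pi)>0$.

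**Bayesian logistic regression** With a standard Gaussian prior and a nonzero design, the posterior has the same form, so again $J(\pi)>0$. Moreover, $J(\pi)\to1/2$ along any sequence of such posteriors whose variance in some unit direction $v$ tends to zero. To see this, let $Y=v\cdot(X-m)$. Strong log-concavity gives $\mathbb P(|Y|>t)\le2e^{-t^2/2}$ [18]. Uniform integrability then gives $\Lambda(sY)\to0$ for each $s\in(0,1)$, while $\tau(sY)=s$. More data thus pushes the exponent toward its worst value, because the data shrink the variance while the prior still sets the tail variance.

## 5 Discussion

On convex targets, SA-MCMC does not need tail domination to converge geometrically. With a Gaussian proposal, however, its relaxation time is exponential in $N$ on both model families tested in [2]. No other reversible substitution rule can repair this, since our upper bounds use only that a point must be proposed before it enters the state. A polynomial-tailed proposal does repair it.

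The spectral gap measures the slowest function of the state. Our slow functions are tail events, so the results are compatible with the high effective sample sizes for posterior means in [2]. For heavy tails, the bottleneck also affects events of constant probability (Appendix 5).

Our results are for fixed dimension, and we have not optimized the dependence of $C$ on $d$. The lower bounds on the gap use the full covariance matrix. We have not determined the precise order of the gap when $J(\pi)=0$.

## Appendix 1: Proof of the comparison with Metropolis-Hastings

*Proof of Proposition 1.* For $(x_1,\dots,x_{N+1})$, put
$$w_n=q(x_n|S_{-n})\prod_{i\ne n}\pi(x_i),\qquad f_n=f(S_{-n}),\qquad \bar f=\frac{\sum_n w_nf_n}{\sum_n w_n}.$$
The $w_n$ are proportional to the $\lambda_n$, and $\bar f$ is symmetric in all $N+1$ points. Integrating over these points and symmetrizing gives
$$\langle f,Pf\rangle=\int w_{N+1}f_{N+1}\bar f=\frac1{N+1}\int\Big(\sum_nw_n\Big)\bar f^2=\int w_{N+1}\bar f^2\ge0 .$$
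Hence $\mathcal E(f)=\int w_{N+1}(f_{N+1}-\bar f)^2$. By symmetry again,
$$\mathcal E(f)=\frac12\int\sum_{n=N}^{N+1}w_n(f_n-\bar f)^2\ge\frac14\int\min(w_N,w_{N+1})(f_N-f_{N+1})^2=\frac{\mathcal D(f)}4.\qquad\square$$

## Appendix 2: Reduction to well-spread states

We treat two cases together.

- **Case (a)** is the setting of Theorem 1. Constants depend only on $d,\nu,g$.
- **Case (b)** has a Gaussian proposal and a log-concave sub-Gaussian target. We take $\nu=1$, and constants may depend on $\pi$.

Constants $c,C>0$ may change from line to line. Since $N\ge5$, constant factors can be absorbed into $N^C$. We write $|A|$ for volume, $B(r)$ for the centered Euclidean ball, and $\|\cdot\|$ for the $L^2(\Pi)$ norm. We ignore the null set of states whose points are not in general position.

**Normalization** The density $\pi$ is bounded. Indeed, let $w=\pi^{-1/(d+\nu)}$ and fix a ball $B$ on which $w\le w_0$. If $w(x)\le\epsilon<1$, then $w\le\epsilon(1+w_0)$ on $(1-\epsilon)x+\epsilon B$. This set has mass at least $|B|(1+w_0)^{-d-\nu}\epsilon^{-\nu}$, so $\epsilon$ cannot be arbitrarily small.

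Put $\pi^*=\sup\pi$, $W=(\pi^*/\pi)^{1/(d+\nu)}$ and $V=\log(\pi^*/\pi)$. Let $U=W$ in case (a) and $U=V$ in case (b), so that $U$ is convex. The convex set $K=\{W\le2\}$ has positive finite volume. The gap is affine invariant, so by John's theorem we may assume $B(1)\subset K\subset B(2d)$.

Choose $x_0$ with $U(x_0)\le\inf U+1/2$. Then $x_0+(x-x_0)/(2+2U(x))\in K$, so
$$|x|\le C(1+U(x)).\tag{1}$$
Together with $\int\pi=1$, this gives $c\le\pi^*\le C$ and $\pi(x)\le C|x|^{-d-\nu}$.

**Geometry** Let $E_S(r)=\{y:|y-\mu(S)|_S\le r\}$. We use the same notation for tuples of other sizes. Call a point of $S$ *central* if it lies in $E_S(\sqrt{2d})$. Since $\sum_n|x_n-\mu(S)|_S^2=Nd$, more than half of the points are central.

**Lemma 1.** *Let $S=(Z,x)$ have $N>4d$ points.*

1. *$1+|y-\mu(S)|_S^2=N\min\{\sum a_n^2:\sum a_n=1,\ \sum a_nx_n=y\}$.*
2. *$E_S(N^{-1/2})\subset\operatorname{conv}S\subset E_S(\sqrt{N-1})$.*
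3. *$E_Z(r)\subset E_S(2r+1)$ and $\Delta(Z)\le2^{d/2}\Delta(S)$. If $x\in E_Z(r)$, then $\Delta(S)\le(1+r)\Delta(Z)$.*
4. *If $x$ is central, then $E_S(r)\subset E_Z(2r+1)$.*

*Proof.* The least-norm solution in part 1 is $a_n=\frac1N[1+(y-\mu)^T\Sigma^{-1}(x_n-\mu)]$. This proves part 1 and the second inclusion of part 2. If an affine $\ell$ has mean 0 and variance 1 on $S$, averaging $(\max_S\ell-\ell)(\ell-\min_S\ell)\ge0$ gives $\max_S\ell\ge1/|\min_S\ell|\ge N^{-1/2}$. This proves the first inclusion.

For parts 3 and 4, let $v=x-\mu(S)$. Then
$$v=\tfrac{N-1}N(x-\mu(Z))=(N-1)(\mu(S)-\mu(Z)),\qquad \Sigma(S)=\tfrac{N-1}N\Sigma(Z)+\tfrac1{N-1}vv^T .$$
Thus $|\mu(S)-\mu(Z)|_S\le1/2$ and $\Sigma(S)\succeq\Sigma(Z)/2$. With the matrix determinant lemma, this gives part 3. For central $x$ we also have $\Sigma(Z)\succeq(1-\frac{2d}{N-1})\Sigma(S)\succeq\Sigma(S)/2$, which gives part 4. $\square$

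**Moves** Part 3 shows that, for $x,y\in E_Z(r)$,
$$c_Z(x,y)\ge\frac{g((2r+1)^2)}{(1+r)\Delta(Z)}\min\{\pi(x),\pi(y)\}.\tag{2}$$
We split longer moves into short ones. Let $z_j=x+j(y-x)/m$ and $c_Z^m(x,y)=\min_{0\le j<m}c_Z(z_j,z_{j+1})$. The map $(x,y)\mapsto(z_j,z_{j+1})$ has Jacobian $m^{-d}$, so Cauchy-Schwarz gives
$$\int\pi^{\otimes(N-1)}(dZ)\iint c_Z^m(x,y)\big(f(Z,x)-f(Z,y)\big)^2dx\,dy\le m^{d+2}\mathcal D(f).\tag{3}$$
Suppose that $|x-y|_{(Z,w)}\le m/(2\sqrt N)$ and $\Delta(Z,w)\le D$ for all $w\in[x,y]$. We have $\sqrt{N-1}+1/(2\sqrt N)\le\sqrt N$, and the upper level sets of $\pi$ are convex. Part 2 therefore gives
$$c_Z^m(x,y)\ge g(N)\min\{\pi(x),\pi(y)\}/D.\tag{4}$$

The next lemma controls a set from which one replacement leads to a much more probable region.

**Lemma 2.** *Let $\Omega$ be a symmetric set of states. Suppose that a symmetric rule declares at least $k\ge1$ points of each $S\in\Omega$ eligible. Let $\mathcal A_Z$ be the set of $x$ such that $(Z,x)\in\Omega$ and $x$ is eligible. Suppose that probability densities $\kappa_Z(x,\cdot)$, $x\in\mathcal A_Z$, satisfy almost everywhere*

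*(B1) $\int_{\mathcal A_Z}\pi(x)\kappa_Z(x,y)\,dx\le\frac k{8N}\pi(y)$, and*

*(B2) $\pi(x)\kappa_Z(x,y)\le Mc_Z^m(x,y)$.*

*Then $\int_\Omega f^2d\Pi\le\frac14\|f\|^2+2NMm^{d+2}\mathcal D(f)$.*

*Proof.* By symmetry, $\int_\Omega f^2d\Pi\le\frac Nk\int_{\{x\in\mathcal A_Z\}}f^2d\Pi$. Average the inequality $f(Z,x)^2\le2f(Z,y)^2+2(f(Z,x)-f(Z,y))^2$ over $y\sim\kappa_Z(x,\cdot)$. Apply (B1) to the first term, and (B2) and (3) to the second. $\square$

We will use a *contraction by $\delta$ toward $z$*, where $z$ depends only on $Z$. Given $S=(Z,x)$, draw $u$ uniformly from $\frac12(x+\operatorname{conv}S)$ and set $y=z+\delta(u-z)$. The density of $y$ satisfies
$$\kappa_Z(x,y)\le\frac{C(\sqrt N/\delta)^d}{\Delta(S)},\qquad\int\kappa_Z(x,y)\,dx\le(2/\delta)^d.\tag{5}$$
The first bound follows from Lemma 1(2). For the second, fix $y$ and hence $u$. If $x$ can produce $u$, then $u=ax+(1-a)z'$ with $a\ge1/2$ and $z'\in\operatorname{conv}Z$. Hence $x\in2u-\operatorname{conv}(Z,u)$, while $\kappa_Z(x,y)\le(2/\delta)^d/|\operatorname{conv}(Z,u)|$.

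If $z\in\operatorname{conv}Z$, then every $w\in[x,y]$ satisfies
$$\operatorname{conv}S\subset E_{(Z,w)}(5\sqrt N/\delta),\qquad\Delta(Z,w)\le N^{d/2}\Delta(S).\tag{6}$$
Indeed, $w=ax+(1-a)z'$ with $a\ge\delta/2$ and $z'\in\operatorname{conv}Z$, so $|x-z'|_{(Z,w)}\le4\sqrt N/\delta$. The second bound holds because all points of $(Z,w)$ lie in $E_S(\sqrt N)$.

**Lemma 3.** *There is a symmetric set $G$, on which $K\subset E_S(C)$ and $S\subset B(N^C)$, such that*
$$\|f\|^2\le4\int_Gf^2d\Pi+M_0\mathcal D(f).$$
*Here $M_0=N^C/g(N)$ in case (a), and $M_0=N^C$ in case (b).*

*Proof.* Call $S$ *balanced* if $\max_SW\le L\min_SW$ in case (a), or if $\max_SV\le\min_SV+L$ in case (b). The number $L\in[N,N^C]$ is chosen in Step 1. Let $r=2\sqrt{2d}+3$ and $R=96\cdot2^{2d+\nu}r$. We apply Lemma 2 to three sets.

*Step 1: outliers.* Let $\Omega_1$ consist of the unbalanced states. A point is eligible if it maximizes $U$, so $k=1$.

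In case (a), contract by $\delta=1/L$ toward a point of $Z$ minimizing $W$. Convexity gives $W(y)\le2\delta W(x)$, so $\pi(x)\le(2\delta)^{d+\nu}\pi(y)$. By (5), condition (B1) holds once $2^{2d+\nu}L^{-\nu}\le1/(8N)$. We choose $L$ accordingly. By (4), (5) and (6), condition (B2) holds with $m=\lceil20NL\rceil$ and $M=N^C/g(N)$.

In case (b), take $L=26N^3$ and contract by $\delta=N^{-1/2}$ toward $\mu(Z)$. Since $V(\mu(Z))\le V(x)-L/N$, we have $\pi(y)\ge e^{13N^2}\pi(x)$. With (5), this gives (B1). Also $y\in E_S(2)$, and (6) gives $q(x|Z,y)\ge N^{-C}e^{-13N^2}/\Delta(S)$. Hence $c_Z(x,y)\ge N^{-C}\pi(x)/\Delta(S)$, and (B2) holds with $m=1$ and $M=N^C$.

*Step 2: collapsed states.* Let $\Omega_2$ consist of the balanced states with $K\not\subset E_S(2R+1)$. Central points are eligible, so $k=N/2$.

Fix $Z$ for which $\mathcal A_Z$ has positive mass. By Lemma 1, $\mathcal A_Z\subset E_Z(r)$ and $K\not\subset E_Z(R)$. Let $t$ be the essential supremum of $\pi$ on $\mathcal A_Z$, and define
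$$\Phi(s)=\int_{E_Z(s)}\min(\pi,t),\qquad\kappa_Z(x,y)=\frac{\min(\pi(y),t)}{\Phi(R)}\,1_{E_Z(R)}(y).$$

Every convex set $D\not\subset E_Z(R)$ satisfies
$$|D\cap E_Z(r)|\le2^d(6r/R)\,|D\cap E_Z(R)|.\tag{7}$$
To see this, suppose $A=D\cap E_Z(r)$ is nonempty, and choose $z\in D$ on the boundary of $E_Z(R)$. Consider $(1-s)A+sz$ for $s=0,3r/R,6r/R,\dots$ up to $1/2$. These are at least $R/(6r)$ disjoint subsets of $D\cap E_Z(R)$, each of volume at least $2^{-d}|A|$.

For $s\le2^{-d-\nu}t$, the set $\{\pi\ge s\}$ contains $K$, so (7) applies to it. Integrate over these $s$ and use $\min(\pi,t)\le2^{d+\nu}\min(\pi,2^{-d-\nu}t)$. This gives $\Phi(r)\le\Phi(R)/16$. Since $\pi(\mathcal A_Z)\le\Phi(r)$, condition (B1) follows.

For $x\in\mathcal A_Z$, balance and convexity give $\pi\ge c\,\pi(x)$ on $x+L^{-1}(\operatorname{conv}S-x)$. This set lies in $E_S(\sqrt{2d}+1)\subset E_Z(r)$ and has volume at least $N^{-C}\Delta(Z)$. Letting $\pi(x)$ approach $t$ gives $\Phi(R)\ge N^{-C}t\Delta(Z)$. Therefore
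$$\pi(x)\kappa_Z(x,y)\le N^C\min\{\pi(x),\pi(y)\}/\Delta(Z).$$
By (2), condition (B2) holds with $m=1$ and $M=N^C$.

*Step 3: distant states.* Let $\Omega_3$ consist of the balanced states with $K\subset E_S(2R+1)$ and $\min_SU>L'$, where $L'\ge L$. Central points are eligible. Contract by $\delta=1/L'$ toward the origin.

In case (a), $W(y)\le2+\delta LW(x)\le3L\delta W(x)$. In case (b), $V(y)\le V(0)+\delta(V(x)+L)\le V(x)+C-L'/2$. In both cases, taking $L'$ to be a large enough power of $N$ gives $(2/\delta)^d\pi(x)\le\pi(y)/16$. With (5), this proves (B1).

Moreover, $x,y\in E_S(2R+2)\subset E_Z(4R+5)$. Thus (2) and (5) give (B2) with $m=1$ and $M=N^C$.

Let $G$ be the complement of $\Omega_1\cup\Omega_2\cup\Omega_3$. On $G$ we have $K\subset E_S(2R+1)$ and $\max_SU\le N^C$, so $S\subset B(N^C)$ by (1). Adding the three inequalities from Lemma 2 finishes the proof. $\square$

## Appendix 3: Proof of the spectral gap

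**Paths** Let $S\sim\Pi$ and let $Y$ be an independent tuple of auxiliary points. On the event $S\in G$, we will build a path of at most $CN$ replacements from $S$ to a state $S'$ determined by $Y$ alone. Step $j$ keeps $Z_j$ and replaces $x_j$ by $y_j$. Suppose that

*(P1) $c^{m_j}_{Z_j}(x_j,y_j)\ge\pi(x_j)\pi(y_j)/M_1$ for a nonrandom $m_j\le N^C$, and*

*(P2) the law of $(Z_j,x_j,y_j)$, restricted to the event $S\in G$, is at most $M_2\pi^{\otimes(N+1)}$.*

Put $f_0=\mathbb Ef(S')$. Jensen's inequality, Cauchy-Schwarz and (3) give
$$\int_G(f-f_0)^2d\Pi\le\mathbb E\big[(f(S)-f(S'))^2;\,S\in G\big]\le N^CM_1M_2\mathcal D(f).$$
Applying Lemma 3 to $f-f_0$ and then Proposition 1, we obtain
$$1/\mathrm{gap}_N\le4M_0+N^CM_1M_2.\tag{8}$$

The *pattern* of a path records which coordinates of $(S,Y)$ leave and enter at each step. Our paths have at most $N^C$ patterns. For a fixed pattern, $(Z_j,x_j,y_j)$ is a fixed selection of $N+1$ distinct coordinates. Up to a factor $N^C$, it therefore suffices to check (P2) for each such selection.

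**Anchors** Fix $d+1$ small balls in $B(1)$ around the vertices of a simplex. An *anchor group* consists of one independent draw from $\pi$ conditioned on each ball. Its law is at most $C\pi^{\otimes(d+1)}$. If the balls are small enough, the barycentric coordinates of any $y$ relative to an anchor group are at most $C(1+|y|)$ in absolute value. Averaging over groups in Lemma 1(1), any state $S$ containing $k$ anchor groups satisfies
$$|y-\mu(S)|_S^2\le C_d(1+|y|)^2N/k\quad\text{for all }y.\tag{9}$$

Fix $k$ independently of $N$, and suppose $k(d+1)\le N/2$. Every path begins by inserting $k$ anchor groups, one point at a time. Each insertion replaces the first central point that is not already an anchor. There are at most $N^{k(d+1)}$ ways to choose these points.

Suppose $K\subset E_S(r')$ before an insertion, with $r'\ge\sqrt{2d}$. By Lemma 1, both $x$ and $y$ lie in $E_Z(2r'+1)$, and afterwards $K\subset E_{(Z,y)}(4r'+3)$. All radii are thus bounded in terms of $k$. Since $\Delta(Z)\le N^C$ and $\pi\le C$, inequality (2) gives (P1) for these steps, with $m_j=1$ and $M_1=N^C$.

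*Proof of Theorem 1.* Insert one anchor group. Then replace the remaining original points, in index order, by independent draws from $\pi$ conditioned on a ball $B(N^C)$ of mass at least $1-1/N$. The joint law of all points used is at most a constant times the product law, so $M_2=N^C$.

Consider a step after the anchors are in place. All points lie in $B(N^C)$, and $Z$ contains the anchors. By (9), $|x-y|_{(Z,w)}\le N^C$ for all $w\in[x,y]$. Also $\Delta(Z,w)\le N^C$. Thus (4) gives (P1) with $M_1=N^C/g(N)$, and (8) proves the theorem. $\square$

## Appendix 4: Proof that the exponent is at most $J$

If $\pi$ is not sub-Gaussian, the claim follows from Theorem 1. We therefore work in case (b). Fix $\eta>0$ and let constants depend on $\eta$. We first find finitely many kinds of samples whose Gaussian fits together cover the tails of $\pi$.

**Lemma 4.** *There are constants $b$, $p$, $\alpha>1$ and $c>0$, and a measurable map $i:\mathbb R^d\to\{1,\dots,p\}$, with the following properties. First, $\pi(B(b))\ge e^{-\eta}$. Second, for all large $n$ there are sets $A_1,\dots,A_p\subset B(b)^n$ with $\pi^{\otimes n}(A_i)\ge e^{-(J+\eta)n}$ such that*
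$$\Delta(S)\,q(x|S)\ge c\,\pi(x)$$
*whenever $S$ has at most $\sqrt\alpha\,n$ points and contains a tuple from $A_{i(x)}$.*

*Proof.* Let $\mathcal T=\{u:\ell(u)\le\tau(\ell)\text{ for all linear }\ell\}$, which is compact. Let $\mathcal R$ be the convex set of compactly supported laws $\rho$ with $\mathrm{KL}(\rho|\pi)<J+\eta$. It contains $\pi$ conditioned on any large ball. Its members have densities, and hence nonsingular covariances.

*Step 1: for each $u\in\mathcal T$, some $\rho\in\mathcal R$ has $u^T\mathrm{Cov}(\rho)^{-1}u<1$.* We may assume $u\ne0$. Let $\mathcal L$ be the set of affine $\ell$ with $\ell(u)-\ell(0)=1$. Then
$$\min_{\ell\in\mathcal L}\mathbb E_\rho\ell^2=\big(u^T\mathrm{Cov}(\rho)^{-1}u\big)^{-1},$$
so we need one $\rho\in\mathcal R$ with $\mathbb E_\rho\ell^2>1$ throughout $\mathcal L$.

First fix $\ell\in\mathcal L$. Since $\tau(\ell)\ge1$, it is unbounded under $\pi$. Hence
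$$F(a)=\inf\{\mathrm{KL}(\rho|\pi):\rho\text{ compactly supported},\ \mathbb E_\rho\ell^2\ge a\}$$
is finite, convex and nondecreasing on $\mathbb R$. Let $s/2\ge0$ be a subgradient at $1$. Every compactly supported $\rho$ then satisfies $\mathrm{KL}(\rho|\pi)\ge F(1)+\frac s2(\mathbb E_\rho\ell^2-1)$. Take $\rho\propto e^{s\ell^2/2}\pi$ restricted to a ball, and let the ball grow. We obtain
$$F(1)\le s/2-\Lambda(\sqrt s\,\ell)\le\tau(\sqrt s\,\ell)^2/2-\Lambda(\sqrt s\,\ell)\le J .$$
By continuity of $F$, some $\rho\in\mathcal R$ has $\mathbb E_\rho\ell^2>1$.

The compact sets $\{\ell\in\mathcal L:\mathbb E_\rho\ell^2\le1\}$, $\rho\in\mathcal R$, thus have empty intersection. So do finitely many of them. By coercivity, the corresponding laws satisfy $\max_j\mathbb E_{\rho_j}\ell^2\ge1+\epsilon$ on $\mathcal L$ for some $\epsilon>0$. If the maximum of finitely many real convex functions is nonnegative on a convex set, then so is some convex combination of them [19]. A mixture of the $\rho_j$ therefore works.

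*Step 2: Gaussian domination.* By Step 1 and compactness, there are $\rho_1,\dots,\rho_p\in\mathcal R$, with covariances $\Gamma_i$, and $\alpha>1$ such that
$$\psi(x):=\min_i(x^T\Gamma_i^{-1}x)^{1/2}$$
is less than $1/\alpha$ on $\mathcal T$. Let $i(x)$ be the first minimizing index. We claim that
$$\pi(x)\le Ce^{-\alpha^2\psi(x)^2/2}.\tag{10}$$
Otherwise there are $x_j\to\infty$ with $\pi(x_j)\ge e^{-t_j^2/2}$, where $t_j=\alpha\psi(x_j)$. Along a subsequence, $x_j/t_j\to u$ with $\psi(u)=1/\alpha$.

Fix $\epsilon\in(0,1/2)$. For large $j$, convexity of level sets gives $\pi\ge e^{-t_j^2/2}$ on $(1-\epsilon)x_j+\epsilon B(1)$. For linear $\ell$ with $\ell(u)>0$, it follows that
$$H_\ell\big((1-2\epsilon)t_j\ell(u)\big)\le t_j^2/2+O(1).$$
Thus $\tau(\ell)\ge(1-2\epsilon)\ell(u)$. Letting $\epsilon\to0$ gives $u\in\mathcal T$, a contradiction.

*Step 3: samples.* Choose $b$ so that $B(b)$ supports every $\rho_i$ and has $\pi$-mass at least $e^{-\eta}$. Let $A_i=\{Y\in B(b)^n:\Sigma(Y)\succeq\Gamma_i/\alpha\}$. The law of large numbers gives $\rho_i^{\otimes n}(A_i)\to1$. Applying it also to $\log(d\rho_i/d\pi)$ and changing measure gives
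$$\pi^{\otimes n}(A_i)\ge e^{-n\mathrm{KL}(\rho_i|\pi)-o(n)}\ge e^{-(J+\eta)n}.$$
Suppose $S$ has at most $\sqrt\alpha\,n$ points and contains $Y\in A_{i(x)}$. Lemma 1(1), applied to $S$ and to $Y$, gives
$$|x-\mu(S)|_S^2\le\sqrt\alpha\big(1+|x-\mu(Y)|_Y^2\big)\le\sqrt\alpha\big(1+\alpha(\psi(x)+C)^2\big)\le\alpha^2\psi(x)^2+C .$$
Now apply (10). $\square$

We construct the path. Choose a constant $k$ with $\max\{C_d(1+b)^2,\,d+1\}\le2\eta k$. Let $N$ be large and put $n=N-2k(d+1)$. The auxiliary points are the following independent objects:

- $k$ anchor groups;
- $k(d+1)$ spare points drawn from $\pi$ conditioned on $B(b)$;
- a tuple $Y^0\sim\pi^{\otimes n}(\cdot\,|\,B(b)^n)$;
- tuples $Y^i\sim\pi^{\otimes n}(\cdot\,|\,A_i)$ for $1\le i\le p$.

*Stage 1.* Insert the anchors as in Appendix 3.

*Stage 2.* Among the remaining original points, select $d+1$ that span a simplex of maximal volume. Repeat among the unselected points until there are $k$ disjoint simplices, whose vertices we call the *frame*. Replace the other $n$ original points by $Y^0$, in index order.

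By maximality and Cramer's rule, each replaced point $x$ has barycentric coordinates in $[-1,1]$ relative to every frame simplex. Lemma 1(1) therefore gives
$$|x-\mu(Z,y)|^2_{(Z,y)}\le N(d+1)/k\le2\eta N.\tag{11}$$

*Stage 3.* For $i=1,\dots,p$, replace $Y^0$ by $Y^i$ one point at a time. Replace every frame point $x$ with $i(x)=i$ by an unused spare point. Then restore $Y^0$ one point at a time.

The final state consists of the anchors, the spare points and $Y^0$, so it does not depend on $S$.

We check (P1) for Stages 2 and 3. Every state has $\Delta\le N^C$. Every entering point $y$ lies in $B(b)$, so (9) gives $q(y|Z,x)\ge N^{-C}e^{-\eta N}\pi(y)$. Every leaving point $x$ satisfies $q(x|Z,y)\ge N^{-C}e^{-\eta N}\pi(x)$. This follows from (11) in Stage 2, from (9) for auxiliary points, and from Lemma 4 for frame points. Hence (P1) holds with $m_j=1$ and $M_1=N^Ce^{\eta N}$.

There are at most $N^{2k(d+1)}p^{k(d+1)}$ patterns. Each step involves at most one of $Y^1,\dots,Y^p$, so (P2) holds with $M_2=N^Ce^{(J+2\eta)N}$. By (8),
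$$1/\mathrm{gap}_N\le N^Ce^{(J+3\eta)N}.$$
Since $\eta$ is arbitrary, the limit superior in Theorem 2 is at most $J$. $\square$

## Appendix 5: Proof of the matching bounds

Fix a nonconstant affine $\ell$ and a level $t$. Write $H=H_\ell$ and $p=e^{-H(t)}$, and suppose $0<Np\le1/2$. Let $A=\{S:\max_n|\ell(x_n)|>t\}$ and $Q=\sum_n\ell(x_n)^2$. Then $\mathrm{Var}_\Pi1_A\ge Np/4$.

Given $S$, a Gaussian proposal $y$ has $\ell(y)=m+\sigma\xi$, where $\xi$ is standard normal and $m^2+\sigma^2=Q/N$. Hence $\ell(y)^2\le Q(1+\xi^2)/N$. The chain can enter $A$ only by proposing a point with $|\ell|>t$, so
$$\mathcal E(1_A)\le\mathbb P\big(S\notin A,\ Q(1+\xi^2)>Nt^2\big).\tag{12}$$
We have $\mathbb P(\xi^2>a)\le e^{-a/2}$, and $Nt^2/(2Q)\ge t\gamma-\gamma^2Q/(2N)$ for every $\gamma>0$. Therefore
$$\mathcal E(1_A)\le2e^{-t\gamma}\Big(\mathbb E_\pi\big[e^{\gamma^2\ell^2/(2N)};\,|\ell|\le t\big]\Big)^N,\qquad\mathrm{gap}_N\le4e^{H(t)}\mathcal E(1_A).\tag{13}$$

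*Proof of Theorem 2.* By Appendix 4, it remains to bound the exponent from below.

Suppose first that $\pi$ is sub-Gaussian. If $J=0$, use $\mathrm{gap}_N\le1$. Otherwise fix $\ell$ with $\tau=\tau(\ell)>0$ and $\Lambda(\ell)<\infty$. Let $t\to\infty$ along a sequence with $t^2/(2H(t))\to\tau^2$. Set $N=\lceil t^2/\tau^4\rceil$ and $\gamma=\sqrt N$. Then $H(t)=N\tau^2/2+o(N)$ and $t\gamma=N\tau^2+o(N)$. By (13),
$$\log\mathrm{gap}_N\le-N\big(\tau^2/2-\Lambda(\ell)\big)+o(N).$$
Under (A2), any sequence $t\to\infty$ may be used, so this holds along all $N$. Now take the supremum over $\ell$.

Suppose next that $\tau(\ell)=\infty$ for some $\ell$. Then $H$ is finite and continuous, and $H(|\ell|)$ is standard exponential under $\pi$. Fix $\epsilon\in(0,1)$ and $t_0$ with $H(t_0)>0$. Taking running minima of $H(t)/t^2$, we find $t\to\infty$ with $H(t)/t^2\to0$ and
$$(1-\epsilon)H(t)/t^2\le H(s)/s^2\quad\text{for }t_0\le s\le t .$$
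Under (A2), any sequence $t\to\infty$ has these properties once $t_0$ is large.

Set $N=\lfloor2(1-\epsilon)^2H(t)\rfloor$ and $\gamma=N/t$. The integrand in (13) tends to 1 pointwise. It is dominated by the integrable function $C+e^{(1-\epsilon)H(|\ell|)}$, so its expectation tends to 1. Thus
$$\log\mathrm{gap}_N\le H(t)-N+o(N)=-N\Big(1-\frac1{2(1-\epsilon)^2}\Big)+o(N).$$
Under (A2), every large $N$ occurs because $H$ is continuous. Letting $\epsilon\to0$ completes the proof. $\square$

*Proof of Proposition 2.* Let $\ell$ be a coordinate, fix $N$, and let $t\to\infty$. Then $\mathrm{Var}_\Pi1_A\sim\Pi(A)\sim Np$. The tail of a sum of $N$ i.i.d. nonnegative variables with regularly varying tails is asymptotic to $N$ times the individual tail [20]. Hence $\mathbb P(Q>a^2t^2)\sim Npa^{-\nu}$ for each $a>0$. Since $A\subset\{Q>t^2\}$,
$$\frac{\mathbb P(S\notin A,\ Q>a^2t^2)}{Np}\to(a^{-\nu}-1)_+ .$$
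By a union bound, this ratio is at most a constant times $a^{-\nu}$, uniformly in large $t$. Put $a^2=N/(1+\xi^2)$ in (12) and apply dominated convergence. This proves the first inequality. The second follows by integrating the tail bound $\mathbb P(1+\xi^2>N+s)\le e^{-(N+s-1)/2}$. $\square$

Finally, suppose $s^2=\mathbb E_\pi\ell^2<\infty$, and choose $t$ with $p=1/(2N)$. Then $1/4\le\Pi(A)\le1/2$. Take $\gamma=\min\{t/(2s^2),\sqrt N/t\}$ in (13) and use $e^x\le1+2x$ on $[0,1]$. This gives
$$\mathcal E(1_A)\le2\exp\big(-\min\{t^2/(4s^2),\ \sqrt N/2\}\big).$$
For a Student-t target with $\nu>2$, we have $t\asymp N^{1/\nu}$. The stationary chain therefore enters this event of constant probability at a rate smaller than any power of $1/N$.
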